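# A SHORT STABILITY PROOF FOR AN ADAPTIVE CONTROLLER THAT LEARNS FROM EXPERTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar introduced a certainty equivalent controller whose parameter estimate is the mean of a multiplicatively updated confidence density. We give a short proof that it drives the output to zero with a bounded input. As in his work, the plant is linear, noise free and strictly minimum phase, its parameter lies in a known ball, and the control equation is assumed to be solvable.

The proof uses no regret bound. It shows that the current estimate fits all past data up to a fixed total normalized error, and then passes to a limit point of the estimates. It also covers any convex body of parameters and any bounded reference signal.

**Key words.** Adaptive Control, Learning Theory, Exponential Weights

**AMS(MOS) subject classifications.** 93C40, 68Q32

## 1. Introduction.

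Kumar [8] built an adaptive controller from the expert algorithms of Littlestone and Warmuth [9] and Cesa-Bianchi *et al.* [3]. His main result is that, for a noise free, strictly minimum phase plant, the output tends to zero and the signals stay bounded, provided the control equation can be solved.

His analysis, the only earlier one known to us, bounds the total confidence from above by a recursion, and from below by integrating over a small ball. Tuning the radius of the ball to the data gives a logarithmic bound on the sum of the normalized prediction errors. He then appeals to the Key Technical Lemma [6]. That lemma assumes that the normalized errors tend to zero, which a logarithmic bound on their sum does not by itself imply (see Calliess [2] on this distinction). A further argument is therefore needed, and [8] leaves it to the reader.

We instead test the *current* estimate on the *past* data. One change of variables shows that its total error is at most a constant. Every limit point of the estimates is then an expert with finite total error, so the normalized prediction errors tend to zero. This replaces the recursion, the ball and its tuning, and no conversion from sums to individual errors remains to be made.

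Some ingredients are familiar. Contracting the parameter set towards the best expert is a device of Blum and Kalai [1]. Lemma 1 is a variant of Fradelizi's bound on a log-concave density at its centroid [4], though our densities need not be log-concave. The principle that fitting the past limits future errors underlies the eluder dimension of Russo and Van Roy [10] and the consistent model chasing of Ho *et al.* [7]. Our last step is the classical argument of Goodwin, Ramadge and Caines [5]. All of these steps are proved here in the form needed.

## 2. System Description.

The input $u$ and output $y$ are related by

$$y(t)=\phi^T(t-1)\theta^\circ,\qquad t\ge 1, \tag{2.1}$$

with arbitrary initial conditions, where

$$\phi(t-1):=(y(t-1),\dots,y(t-p),u(t-1),\dots,u(t-p))^T$$

and $\theta^\circ:=(a_1,\dots,a_p,b_1,\dots,b_p)^T$ is unknown. We make two assumptions.

**(A1)** $\theta^\circ$ belongs to a known compact convex set $\Theta\subset\mathbb R^{2p}$ with nonempty interior.

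**(A2)** The plant is strictly minimum phase: $b_1+b_2z+\dots+b_pz^{p-1}$ has no zero in $|z|\le1$. In particular, $b_1\ne0$.

The output is to follow a given bounded sequence $y^*$. The setting of [8] is the case where $y^*\equiv0$ and $\Theta$ is the ball of unit volume about the origin, with $\theta^\circ$ in its interior.

## 3. The Adaptive Controller.

Put $R:=\max\{1,\sup_\Theta\|\theta\|\}$ and $n(t):=1+2R\|\phi(t)\|$. The loss of the expert $\theta\in\Theta$ at time $t$ is

$$\ell_t(\theta):=\frac{|y(t)-\phi^T(t-1)\theta|}{n(t-1)}=\frac{|\phi^T(t-1)(\theta-\theta^\circ)|}{n(t-1)}. \tag{3.1}$$

Each $\ell_t$ is convex, takes values in $[0,1)$, and has Lipschitz constant at most $1/2$.

Fix $0<\mu<1$. The confidences start from $q(0,\theta)\equiv1$ and evolve by $q(t,\theta)=F(t,\theta)\,q(t-1,\theta)$. The factor $F$ may depend on the data in any way, provided it is measurable in $\theta$ and

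$$(1-\mu)^{\ell_t(\theta)}\le F(t,\theta)\le1-\mu\,\ell_t(\theta). \tag{3.2}$$

With all integrals taken over $\Theta$, the estimate is

$$\hat\theta(t):=\frac{\int\theta\,q(t,\theta)\,d\theta}{\int q(t,\theta)\,d\theta}, \tag{3.3}$$

which lies in $\Theta$ by convexity. The input $u(t)$ is chosen so that

$$\phi^T(t)\hat\theta(t)=y^*(t+1). \tag{3.4}$$

This can be done whenever the estimate of $b_1$ is nonzero. Like [8], we assume that (3.4) can be met, but we need it only for all sufficiently large $t$.

## 4. The Analysis.

The two lemmas below assume only (2.1) and (A1), and hold for every input sequence.

Let $L_t:=\ell_1+\dots+\ell_t$, with $L_0:=0$, and let $\nu:=-\ln(1-\mu)>\mu$. Multiplying the bounds (3.2) over time and using $1-x\le e^{-x}$ gives

$$e^{-\nu L_t(\theta)}\le q(t,\theta)\le e^{-\mu L_t(\theta)}. \tag{4.1}$$

**Lemma 1.** *For every $t\ge0$,*

$$L_t(\hat\theta(t))\le C:=\frac{4p}{\mu}\ln\frac{2\nu}{\mu}.$$

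*Proof.* For $0<\kappa\le1$, the map $\theta\mapsto\theta^\circ+\kappa(\theta-\theta^\circ)$ sends $\Theta$ into itself and has Jacobian $\kappa^{2p}$. By (3.1), it multiplies $L_t$ by $\kappa$. Restricting the integral to the image of this map, we get

$$\int q(t,\theta)\,d\theta\ \ge\ \int e^{-\nu L_t(\theta)}d\theta\ \ge\ \kappa^{2p}\int e^{-\kappa\nu L_t(\theta)}d\theta. \tag{4.2}$$

Take $\kappa=\mu/(2\nu)$. The function $e^{\mu L_t/2}$ is convex, so Jensen's inequality, (4.1) and (4.2) give in turn

$$e^{\mu L_t(\hat\theta(t))/2}\ \le\ \frac{\int e^{\mu L_t(\theta)/2}\,q(t,\theta)\,d\theta}{\int q(t,\theta)\,d\theta}\ \le\ \frac{\int e^{-\mu L_t(\theta)/2}\,d\theta}{\int q(t,\theta)\,d\theta}\ \le\ \kappa^{-2p}.$$

Now take logarithms. □

**Lemma 2.** *The normalized prediction error $\varepsilon(t):=\ell_t(\hat\theta(t-1))$ tends to zero.*

*Proof.* Since $\Theta$ is compact, there are times $t_j\to\infty$ along which $\varepsilon(t_j+1)\to\limsup_t\varepsilon(t)$ and $\hat\theta(t_j)$ converges to some $\theta^*\in\Theta$. The losses are nonnegative, so Lemma 1 gives $L_T(\hat\theta(t_j))\le C$ whenever $t_j\ge T$. Letting $j\to\infty$ and then $T\to\infty$, we obtain $\sum_t\ell_t(\theta^*)\le C$. Hence $\ell_t(\theta^*)\to0$, and

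$$\varepsilon(t_j+1)\le\ell_{t_j+1}(\theta^*)+\tfrac12\|\hat\theta(t_j)-\theta^*\|\to0.\qquad\square$$

We now close the loop.

**Theorem.** *Let the plant (2.1) satisfy (A1) and (A2), let the estimator satisfy (3.2) and (3.3), and let $y^*$ be bounded. If (3.4) holds for all sufficiently large $t$, then $u$ and $y$ are bounded and*

$$\lim_{t\to\infty}\,(y(t)-y^*(t))=0.$$

*Proof.* By (3.1) and (3.4), for all large $t$,

$$|y(t)-y^*(t)|=\varepsilon(t)\,n(t-1). \tag{4.3}$$

Put $m(t):=\max_{1\le k\le t}|y(k)|$, and write the plant as

$$b_1u(t-1)+\dots+b_pu(t-p)=y(t)-a_1y(t-1)-\dots-a_py(t-p).$$

By (A2), this is an exponentially stable recursion for $u$, driven by $y$. So every entry of $\phi(t-1)$ is bounded by a constant times $1+m(t)$, the constant absorbing the initial conditions. Thus, for some $K$,

$$n(t-1)\le K(1+m(t)),\qquad t\ge1. \tag{4.4}$$

By Lemma 2, we can choose $t_0\ge1$ beyond which (4.3) holds and $K\varepsilon(t)\le1/2$. With $Y:=\sup_t|y^*(t)|$, we then have

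$$|y(k)|\le Y+\tfrac12(1+m(t)),\qquad t_0<k\le t.$$

The maximum defining $m(t)$ is attained either at such a $k$ or at a time no later than $t_0$. Therefore $m(t)\le\max\{2Y+1,\,m(t_0)\}$. By (4.4), $n$ is bounded, and hence so are $u$ and $y$. Finally, (4.3) and Lemma 2 give $y(t)-y^*(t)\to0$. □

Taking $y^*\equiv0$ gives Kumar's result, for every update rule that he allows.

## 5. Concluding Remarks.

The proof uses the update rule only through (4.1). It therefore applies to any measurable weights lying between $e^{-\nu L_t}$ and $e^{-\mu L_t}$, for fixed $0<\mu\le\nu$. It gives no rate of convergence for the output, and, like the analysis in [8], it does not treat noise or the solvability of (3.4).

The intermediate logarithmic bound of [8] was not needed, but it too can be had from (4.2), for every input sequence. Put

$$s(t):=\int q(t,\theta)\,d\theta,\qquad A_T:=\sum_{t=1}^T\frac{\|\phi(t-1)\|}{n(t-1)}.$$

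As in Kumar's first lemma, (3.2) and Jensen's inequality give

$$s(t)\le s(t-1)-\mu\int\ell_t(\theta)\,q(t-1,\theta)\,d\theta\le s(t-1)\,e^{-\mu\varepsilon(t)}.$$

Since $L_T\le2RA_T$ on $\Theta$, taking $\kappa=1/(1+A_T)$ in (4.2) gives $s(T)\ge(1+A_T)^{-2p}e^{-2\nu R}s(0)$. Combining the two bounds,

$$\sum_{t=1}^T\varepsilon(t)\le\frac{2\nu R}{\mu}+\frac{2p}{\mu}\ln(1+A_T).$$

## REFERENCES

[1] A. Blum and A. Kalai, *Universal portfolios with and without transaction costs*, Machine Learning, 35 (1999), pp. 193–205.

[2] J.-P. Calliess, *Online optimisation for online learning and control – from no-regret to generalised error convergence*, arXiv:1903.09869, 2019.

[3] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire and M. K. Warmuth, *How to use expert advice*, J. ACM, 44 (1997), pp. 427–485.

[4] M. Fradelizi, *Sections of convex bodies through their centroid*, Arch. Math., 69 (1997), pp. 515–522.

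[5] G. C. Goodwin, P. J. Ramadge and P. E. Caines, *Discrete-time multivariable adaptive control*, IEEE Trans. Automat. Control, 25 (1980), pp. 449–456.

[6] G. C. Goodwin and K. S. Sin, *Adaptive Filtering, Prediction and Control*, Prentice-Hall, Englewood Cliffs, NJ, 1984.

[7] D. Ho, H. M. Le, J. C. Doyle and Y. Yue, *Online robust control of nonlinear systems with large uncertainty*, arXiv:2103.11055, 2021.

[8] P. R. Kumar, *An adaptive controller inspired by recent results on learning from experts*, in Adaptive Control, Filtering, and Signal Processing, IMA Vol. Math. Appl. 74, Springer, New York, 1995.

[9] N. Littlestone and M. K. Warmuth, *The weighted majority algorithm*, Inform. and Comput., 108 (1994), pp. 212–261.

[10] D. Russo and B. Van Roy, *Eluder dimension and the sample complexity of optimistic exploration*, in Advances in Neural Information Processing Systems 26, 2013.
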